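\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\LOO}{\mathrm{LOO}_S}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Oracle Inequalities for Leave-One-Out Aggregation\\ of Learning Algorithms via Corrected Midpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

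\begin{document}
\maketitle

\begin{abstract}
Oracle inequalities for transductive leave-one-out (LOO) prediction usually compare the learner with a fixed hypothesis. We compare it with the best of $K$ \emph{learning algorithms}, which may be nonlinear and are each trained on all visible labels. This is the benchmark of leave-one-out cross-validation. We determine the price of competing with it at every order of algorithmic stability.

Suppose the algorithms are stable to order $s$ with constant $\Delta$, a bound on the joint effect of changing up to $s$ labels. For binary labels and squared loss, we construct \emph{Corrected Midpoint Aggregation} (CMA) and prove that, on every sample,
\[
\LOO(\mathrm{CMA})\le(1+\eps)\min_{k}\LOO(f_k)+C\Big(\min_{1\le p\le s}p\,\eps^{-1/(2p)}\Big)\frac{\Delta\log K}{n}.
\]
This trade-off is optimal up to a universal constant. With leading constant one and $\alpha=\Delta\log K/n\le1$, the minimax remainder has order $\alpha^{2s/(2s+1)}$ for fixed $s$, and order $\alpha\log(e/\alpha)$ for $s=\infty$. The same additive rates hold under log loss with bounded log-densities, where the upper bound allows an arbitrary label space.
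\end{abstract}

\section{Introduction}

Fix a sample $S=\{(x_i,y_i)\}_{i=1}^n$ whose covariates are known. A learning algorithm gives $n$ predictions: the $i$-th, $f_i(y)$, is its output at $x_i$ after training without $y_i$. Its leave-one-out error is
\[
\LOO(f):=\frac1n\sum_{i=1}^n\ell\big(f_i(y),y_i\big).
\]
Given algorithms $f_1,\dots,f_K$, cross-validation reports the one with the smallest error \citep{stone}. That choice uses every label, so it is not a LOO prediction. We ask how closely a LOO predictor can approach $\min_k\LOO(f_k)$ on an arbitrary sample.

When the $f_k$ are fixed hypotheses, much is known. \citet{qianxu} aggregate empirical level sets to obtain a multiplicative oracle inequality with remainder of order $\log K/n$ for several losses. \citet{hrw} obtain leading constant one for bounded, Lipschitz, strongly convex losses, and \citet{gaoqian} find the minimax rate of proper rules for bounded monotone losses. For VC classes, the bounds of \citet{hlw} and \citet{long} have been sharpened by \citet{mqz}. In all these results, the comparator's predictions do not depend on the labels.

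For comparators that learn, the usual remedy is to split the sample. The resulting inequalities compare with algorithms trained on fewer observations; see \citet{arlot}. Splitting can be avoided for affine estimators in fixed design with Gaussian or sub-Gaussian noise \citep{leung,dalalyan,bellec}. For LOO cross-validation itself, \citet{li} proves asymptotic optimality over certain linear estimators, and \citet{azadkia} obtains a remainder of order $\sqrt{\log n/n}$ for nearest neighbors. These analyses use both linearity and independent noise.

Some condition is necessary: two algorithms based on parity already force a constant excess error (Section~\ref{sec:lower}). The traditional condition is stability \citep{kearns,bousquet}, and second-order stability appears in limit theorems for cross-validation \citep{austern}. Our starting point is the level-set sandwich of \citet{qianxu}. It rests on the fact that one label has a bounded effect on the total loss, and stable algorithms share this property. We determine the best multiplicative inequality available for such algorithms, and find that it is governed by the \emph{order} of stability.

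The difficulty is that the hidden label $y_i$ enters the predictions at other indices, and therefore the scores used to weight the algorithms. Two algorithms can make almost identical predictions while their scores respond very differently to $y_i$. Curvature of the loss then fails to pay for the movement of the weights. We show that in this situation the midpoint of the two algorithms can be improved by an explicit correction. The improvement covers the cost, up to an error that decreases with the order of stability.

For $s\in\{1,2,\dots,\infty\}$, and with $p$ ranging over integers, put
\begin{equation}\label{eq:rates}
\Lambda_s(\eps):=\min_{1\le p\le s}p\,\eps^{-1/(2p)},\qquad
\psi_s(\alpha):=\min\Big\{1,\ \min_{1\le p\le s}(p\alpha)^{2p/(2p+1)}\Big\}.
\end{equation}
We prove the following for algorithms that are stable to order $s$ with constant $\Delta$.
\begin{enumerate}
\item For binary labels and squared loss, leading constant $1+\eps$ is attainable on every sample with remainder $O(\Lambda_s(\eps)\Delta\log K/n)$. The procedure is explicit and uses polynomially many calls to the algorithms when $s$ is fixed.
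\item This remainder is optimal, and the minimax remainder with leading constant one is
\[
\Theta\big(\psi_s(\Delta\log K/n)\big).
\]
The constants are universal, uniformly in $n$, $K$, $\Delta$ and $s$. For fixed $K$ and $\Delta$, the rates run through $n^{-2/3},n^{-4/5},n^{-6/7},\dots$ to $(\log n)/n$. They have the form of the classical rates for estimating a smooth or analytic function of one variable.
\item Regularized kernel logistic regression, and nearest-neighbor averages passed through an analytic link, are stable to all orders. They can therefore be aggregated at rate $\log K\log n/n$, up to the stability constant. For i.i.d.\ data, this gives an exact oracle inequality against the algorithms trained on the full sample.
\item The same additive rates hold for conditional density estimation under log loss, with constants that depend on a bound for the log-densities.
\end{enumerate}

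Several ingredients have precedents. Mixing pairs of predictors goes back at least to \citet{audibert}, and exponential weights on scores of bounded sensitivity form the exponential mechanism \citep{mcsherry}. Imputing a label by its own prediction recalls \citet{craven}. Our corrections are pointwise counterparts of Stein identities for Glauber dynamics \citep{chatterjee}. Lemma~\ref{lem:gen} uses the shrinking-radius device from the Cauchy--Kovalevskaya theorem \citep{nirenberg}.

Section~\ref{sec:setup} defines stability. Section~\ref{sec:cma} constructs and analyzes CMA, and Section~\ref{sec:lower} proves its optimality. Sections~\ref{sec:apps} and~\ref{sec:log} treat binary regression and density estimation.

\section{Problem Setup}\label{sec:setup}

\paragraph{Notation}
Write $[n]=\{1,\dots,n\}$, and let $y^{j\to z}$ be $y\in\cY^n$ with its $j$-th entry replaced by $z$. A \emph{field} is a map $g:\cY^n\to\R^n$. Inner products, the Euclidean norm $\|g\|$ and the norm $\|g\|_1$ are taken at a given $y$, whereas $\|g\|_\infty=\sup_{i,y}|g_i(y)|$. Inequalities between functions hold at every $y$. We often use Schur's test: the operator norm of a matrix is at most its largest absolute row or column sum.

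Until Section~\ref{sec:log}, $\cY=\{0,1\}$. A field $h$ is \emph{leave-one-out} if $h_i$ does not depend on $y_i$ for any $i$. A \emph{rule} is a leave-one-out field with values in $[0,1]^n$. It may depend arbitrarily on the covariates. We write
\[
L(f):=\|y-f(y)\|^2,\qquad \LOO(f):=L(f)/n.
\]

For a real function $g$ on $\cY^n$ and $J\subseteq[n]$, define
\[
D_j^zg(y):=g(y)-g(y^{j\to z}),\qquad
[g]_J:=\sup_{y,z\in\cY^n}\Big|\Big(\prod_{j\in J}D_j^{z_j}\Big)g(y)\Big|.
\]
Thus $[g]_\emptyset=\sup|g|$, and $[g]_{\{j\}}$ is the largest effect of label $j$. For an order $m$ and a radius $\tau>0$, let
\[
|g|_{m,\tau}:=\sum_{|J|\le m}\tau^{|J|}[g]_J,\qquad
\Inf^{m,\tau}_j(g):=\sum_{J\ni j,\ |J|\le m}\tau^{|J|-1}[g]_J.
\]
For a field $g$, let $N_{m,\tau}(g)$ be the largest row or column sum of the matrix $(\Inf_j^{m,\tau}(g_i))_{i,j}$. These are seminorms, nondecreasing in $m$ and $\tau$. The quantity $N_1(g):=N_{1,\tau}(g)$ does not depend on $\tau$.

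\begin{definition}
Let $s\in\{1,2,\dots,\infty\}$ and $\Delta\ge1$. A field $f$ is \emph{$(s,\Delta)$-stable} if $N_{s,1/\Delta}(f)\le\Delta$.
\end{definition}

For $s=1$, this says that each label has total influence at most $\Delta$, and each prediction receives total influence at most $\Delta$. Uniform stability $\Delta/n$ of the predictions suffices, but single influences may be as large as one. The condition weakens as $s$ decreases or $\Delta$ increases. Lemma~\ref{lem:criterion} gives a convenient criterion for general $s$.

Iterating $D_j^z(gh)=g\,D_j^zh+(D_j^zg)\,h(y^{j\to z})$ gives the Leibniz bound $[gh]_J\le\sum_{I\subseteq J}[g]_I[h]_{J\setminus I}$. With $\Inf_j=\Inf_j^{m,\tau}$, the definitions and this bound yield
\begin{equation}\label{eq:algebra}
\begin{gathered}
|g|_{m,\tau}\le[g]_\emptyset+\tau\sum_j\Inf_j(g),\qquad |gh|_{m,\tau}\le|g|_{m,\tau}|h|_{m,\tau},\\
\Inf_j(gh)\le\Inf_j(g)\,|h|_{m,\tau}+|g|_{m,\tau}\,\Inf_j(h).
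\end{gathered}
\end{equation}
We also use the following consequence of convexity:
\begin{equation}\label{eq:radius}
p\,(\tau')^{p-1}\le\frac{\tau^p}{\tau-\tau'}\qquad(0<\tau'<\tau,\ p=0,1,2,\dots).
\end{equation}

\section{Corrected Midpoint Aggregation}\label{sec:cma}

Fix a finite $s$, rules $f_1,\dots,f_K$ that are $(s,\Delta)$-stable, a positive probability vector $\pi$, and $\eta\in(0,1/2]$. Set
\[
\beta:=16s\Delta/\eta\ge32\Delta,\qquad \lambda:=2^{10}\beta,\qquad L_k:=L(f_k).
\]
Write $\partial_jg:=g(y^{j\to1})-g(y^{j\to0})$, which does not depend on $y_j$, and $\nabla g:=(\partial_jg_i)_{i,j}$.

The first stage of CMA treats each ordered pair $(k,l)$, including $k=l$. Suppressing the pair from the notation, put
\[
c:=\frac{f_k+f_l}2,\qquad u:=\frac{f_l-f_k}2,\qquad r:=y-c,\qquad
Z_j:=\partial_j\ip ru,\qquad V_j:=\frac{r_j^2Z_j}{16\beta}.
\]
Then
\begin{equation}\label{eq:pair}
\tfrac12(L_k+L_l)=\|r\|^2+\|u\|^2,\qquad L_k-L_l=4\ip ru.
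\end{equation}
Thus $V_j$ measures how much label $j$ affects the comparison of $f_k$ with $f_l$. Adding a field $h$ to the midpoint lowers its loss by the \emph{gain}
\[
\Gamma(h):=2\ip rh-\|h\|^2.
\]
We seek a leave-one-out field whose gain pays for $\|V\|^2$.

Let $E_j$ average over $y_j\sim\mathrm{Bernoulli}(c_j)$, keeping the other labels fixed, and define
\[
\delta_jg:=g-E_jg=r_j\partial_jg,\qquad
\cG g:=\sum_j\delta_jg=(\nabla g)r,\qquad
\cE(g):=\frac1\beta\sum_j\|\delta_jg\|^2.
\]
Given a field $g$ and an integer $m\ge1$, put $g^{(p)}:=(\cG/\beta)^pg$. Let $d^{(p)}:=g^{(p)}-g^{(p+1)}$ for $p<m-1$, and $d^{(m-1)}:=g^{(m-1)}$. Define
\begin{equation}\label{eq:h}
h[g,m]_j:=-\frac1\beta\sum_{p=0}^{m-1}\ip{\partial_jg^{(p)}}{E_jd^{(p)}},\qquad
h^\circ_i:=\frac1\beta\sum_j(\partial_ju_i)\,w_{ij}\,E_iV_j,
\end{equation}
where $w_{ij}:=\min_{z\in\{0,1\}}r_j(y^{i\to z})^2$. Both fields are leave-one-out: in each coordinate, no factor depends on that coordinate's label. The correction is
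\begin{equation}\label{eq:H}
H:=\tfrac1{16}\big(h^\circ+4h[u,s]+3h[V,s-1]\big)\quad\text{if }s\ge2,\qquad H:=0\quad\text{if }s=1.
\end{equation}
The second stage averages the corrected midpoints with exponential weights, imputing the hidden label by the prediction itself.

\begin{algorithm}[H]
\caption{Corrected Midpoint Aggregation (CMA)}
\begin{algorithmic}[1]
\For{$i=1,\dots,n$}
\State Compute $F_i^{kl}:=c_i^{kl}+H_i^{kl}$ for all pairs $(k,l)$.
\State For $a\in[0,1]$, let $\theta_k^{i,a}\propto\pi_k\exp\big(-[(1-a)L_k(y^{i\to0})+aL_k(y^{i\to1})]/\lambda\big)$.
\State $\hat y_i\gets$ the smallest solution of $a=\mathrm{clip}_{[0,1]}\big(\sum_{k,l}\theta_k^{i,a}\theta_l^{i,a}F_i^{kl}\big)$.
\EndFor
\State \Return $\hat y_1,\dots,\hat y_n$
\end{algorithmic}
\end{algorithm}

A solution exists by the intermediate value theorem, and it does not depend on $y_i$. The formulas only evaluate the rules within Hamming distance $s$ of $y^{i\to0}$. Apart from these calls and one scalar equation per index, they take $K^2n^{O(s)}$ arithmetic operations.

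\subsection{Propagation of Stability}

Applying $\cG$, or taking a gradient, uses up one order of stability.

\begin{lemma}\label{lem:gen}
Let $2\le m\le s$ and $0<\tau'<\tau\le1/\Delta$, with $\tau-\tau'=1/(2s\Delta)$. Every field $g$ satisfies
$N_{m-1,\tau'}(\cG g)\le6s\Delta\,N_{m,\tau}(g)$.
\end{lemma}

\begin{proof}
Put $\kappa_{j,\emptyset}=1$, and $\kappa_{j,J}=[c_j]_J$ for $J\ne\emptyset$. The function $E_jg_i$ does not depend on $y_j$. Together with the Leibniz bound, this gives
\begin{equation}\label{eq:delta}
[\delta_jg_i]_J=[g_i]_J\quad(j\in J),\qquad
[\delta_jg_i]_J\le\sum_{I\subseteq J}[g_i]_{I\cup\{j\}}\,\kappa_{j,J\setminus I}\quad(j\notin J).
\end{equation}
The field $c$ is $(s,\Delta)$-stable, so $\sum_{|J|\le s}\tau^{|J|}\kappa_{j,J}\le2$.

To bound $\Inf_v^{m-1,\tau'}((\cG g)_i)$, sum \eqref{eq:delta} over $j$ and over $J\ni v$ with $|J|\le m-1$, using weights $(\tau')^{|J|-1}$. The terms with $j\in J$ contribute at most $s\,\Inf_v^{m,\tau}(g_i)$. By \eqref{eq:radius}, those with $j\notin J$ and $v\in I$ contribute at most
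\[
2\sum_{J'\ni v,\ |J'|\le m}(|J'|-1)(\tau')^{|J'|-2}[g_i]_{J'}\le4s\Delta\,\Inf_v^{m,\tau}(g_i).
\]
Those with $j\notin J$ and $v\notin I$ contribute at most $\sum_j\Inf_j^{m,\tau}(g_i)\,\Inf_v^{m,\tau}(c_j)$. This is an entry of a matrix product whose row and column sums are at most $\Delta N_{m,\tau}(g)$. Finally, $s+4s\Delta+\Delta\le6s\Delta$.
\end{proof}

\begin{lemma}\label{lem:grad}
Let $s\ge2$, and let $Q$ be a real function with $\Inf_j^{s,1/\Delta}(Q)\le B$ for all $j$. If a field $Z$ satisfies $[Z_j]_J\le[Q]_{J\cup\{j\}}$ for all $j$ and $J$, then
\[
|Z_j|_{s-1,1/\Delta}\le2B,\qquad N_{s-1,1/(2\Delta)}(Z)\le5\Delta B.
\]
\end{lemma}

\begin{proof}
In the first quantity, the sets not containing $j$ contribute at most $B$, and the others at most $B/\Delta$. For the second, put $\tau'=1/(2\Delta)$. The diagonal entries of the influence matrix are at most $B$. For $v\ne j$,
\[
\Inf_v^{s-1,\tau'}(Z_j)\le2\sum_{J\supseteq\{j,v\},\ |J|\le s}(\tau')^{|J|-2}[Q]_J.
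\]
The right side is symmetric in $j$ and $v$. By \eqref{eq:radius}, its sum over $v\ne j$ is at most $4\Delta B$.
\end{proof}

We apply this to $Q=\ip ru$. At order $s$ and radius $1/\Delta$, we have $N(u)\le\Delta$ and $N(r)\le2\Delta$. Since $\|r\|_\infty\le1$ and $\|u\|_\infty\le1/2$, it follows that
\begin{equation}\label{eq:Zsup}
\|Z\|_\infty\le2\Delta,\qquad \|V\|_\infty\le1,\qquad \|V\|\le\eta\|r\|.
\end{equation}
Moreover, \eqref{eq:algebra} gives $|r_i|_{s,1/\Delta}\le3$ and $|u_i|_{s,1/\Delta}\le2$, so we may take $B=7\Delta$. For $s\ge2$, Lemma~\ref{lem:grad} and \eqref{eq:algebra} then give
\begin{equation}\label{eq:Vstable}
N_{s-1,1/(2\Delta)}(V)\le\frac{9\cdot35\Delta^2+14\Delta\cdot12\Delta}{16\beta}=\frac{483}{256s}\,\eta\Delta\le\eta\Delta.
\end{equation}

\subsection{Correcting a Midpoint}

The first correction acts as a reverse Poincar\'e inequality. If a stable field is small but responds strongly to the labels, then the midpoint can be improved.

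\begin{lemma}\label{lem:reverse}
Let $1\le m\le s$, $\|g\|_\infty\le1$ and $N_{m,1/(2\Delta)}(g)\le\eta^{s-m}\Delta$. Then $\|h[g,m]\|_\infty\le1$ and
\[
\Gamma(h[g,m])\ge\tfrac12\cE(g)-\|g\|^2-2\eta^{2s}\|r\|^2.
\]
\end{lemma}

\begin{proof}
Iterating Lemma~\ref{lem:gen} along the radii $(1-p/s)/(2\Delta)$ gives $N_1(g^{(p)})\le\eta^{s-m+p}\Delta$ for $p<m$. Since $g^{(p+1)}=(\nabla g^{(p)})r/\beta$ and $\Delta/\beta\le\eta\le1/2$, we obtain
\begin{equation}\label{eq:iterates}
N_1(g^{(p)})\le2^{-p}\Delta,\quad \|g^{(p)}\|_\infty\le2^{-p}\quad(p<m),\qquad \|g^{(m)}\|\le\eta^s\|r\|.
\end{equation}
Write $h=h[g,m]$. These bounds give $|h_j|\le\beta^{-1}\sum_p\frac32\,4^{-p}\Delta\le1$. Next, $h_j=(r_jb_j-q_j)/\beta$, where
\[
q:=\sum_{p<m}(\nabla g^{(p)})^\top d^{(p)},\qquad b_j:=\sum_{p<m}\ip{\partial_jg^{(p)}}{\partial_jd^{(p)}}.
\]
We estimate each by telescoping.

Put $T=\sum_{p<m}\|d^{(p)}\|^2$. By \eqref{eq:iterates} and Cauchy--Schwarz, $\|q\|^2\le\frac43\Delta^2T$. For $p<m-1$,
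\[
2\ip{g^{(p+1)}}{d^{(p)}}=\|g^{(p)}\|^2-\|g^{(p+1)}\|^2-\|d^{(p)}\|^2.
\]
Therefore
\begin{align*}
\frac2\beta\ip rq=2\sum_{p<m}\ip{g^{(p+1)}}{d^{(p)}}
&=\|g\|^2-T+2\ip{g^{(m)}}{d^{(m-1)}}\\
&\le\|g\|^2+2\|g^{(m)}\|^2-T/2.
\end{align*}

Now fix $j$, and put $a_p=\partial_jg^{(p)}$ for $p<m$ and $a_m=0$. Then
\[
b_j=\sum_{p<m}\ip{a_p}{a_p-a_{p+1}}=\tfrac12\|a_0\|^2+\tfrac12\sum_{p<m}\|a_p-a_{p+1}\|^2\ge\tfrac12\|\partial_jg\|^2.
\]
Also $\|a_p\|^2\le\|a_p\|_\infty\|a_p\|_1\le2\cdot4^{-p}\Delta$, which gives $b_j\le4\Delta$. As $\beta\ge32\Delta$,
\[
\|h\|^2\le\frac2{\beta^2}\Big(\sum_jr_j^2b_j^2+\|q\|^2\Big)\le\frac1\beta\sum_jr_j^2b_j+\frac T2.
\]
Combining the estimates yields $\Gamma(h)\ge\beta^{-1}\sum_jr_j^2b_j-\|g\|^2-2\|g^{(m)}\|^2$. The lower bound on $b_j$ and \eqref{eq:iterates} finish the proof.
\end{proof}

The second correction gains $\|V\|^2$, at a cost that the first can pay.

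\begin{lemma}\label{lem:transpose}
$\Gamma(h^\circ)\ge5\|V\|^2-\|u\|^2-2\cE(u)-\frac32\cE(V)$.
\end{lemma}

\begin{proof}
Let $U=\nabla u$ and $R=\nabla r$. The entries of $R$ lie in $[-1,1]$, so its rows and columns have squared norm at most $2\Delta$. Its operator norm is also at most $2\Delta$. Consider the field
\[
\tilde h_i:=\frac1\beta\sum_jU_{ij}r_j^2V_j,
\]
which need not be leave-one-out. It satisfies $\|\tilde h\|\le(\Delta/\beta)\|V\|$. The product rule on the cube gives
\[
Z_j=(U^\top r)_j+(R^\top u)_j+(1-2y_j)\ip{\partial_jr}{\partial_ju}.
\]
Multiply by $r_j^2V_j/\beta$, sum over $j$, and apply Cauchy--Schwarz:
\[
\ip r{\tilde h}\ge16\|V\|^2-\|V\|\,\|u\|-\|V\|\sqrt{\cE(u)}.
\]
The difference $e:=\tilde h-h^\circ$ satisfies $\|e\|_\infty\le2\Delta/\beta\le1/2$, and
\[
e_i=\frac1\beta\sum_jU_{ij}\big[(r_j^2-w_{ij})V_j+w_{ij}\,\delta_iV_j\big].
\]
Because $w_{ij}$ is a minimum, $0\le r_j^2-w_{ij}\le2|r_j||R_{ji}|$ and $0\le w_{ij}\le|r_j|$. Hence
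\begin{align*}
\|e\|_1&\le\frac2\beta\sum_{i,j}|r_jU_{ij}|\,|R_{ji}V_j|+\frac1\beta\sum_{i,j}|r_jU_{ij}|\,|\delta_iV_j|\\
&\le\|V\|\sqrt{\cE(u)}+\sqrt{\cE(u)\cE(V)}.
\end{align*}
Since $|\ip re|\le\|e\|_1$ and $2\|e\|^2\le\|e\|_1$,
\begin{align*}
\Gamma(h^\circ)&\ge2\ip r{\tilde h}-2\|\tilde h\|^2-3\|e\|_1\\
&\ge31\|V\|^2-2\|V\|\,\|u\|-5\|V\|\sqrt{\cE(u)}-3\sqrt{\cE(u)\cE(V)}.
\end{align*}
The three subtracted terms are at most $\|V\|^2+\|u\|^2$, $25\|V\|^2+\cE(u)/4$ and $\frac32(\cE(u)+\cE(V))$, respectively.
\end{proof}

\begin{proposition}\label{prop:pair}
For every pair $(k,l)$,
\[
L(c+H)+\tfrac12\|u\|^2+\|H\|^2+\tfrac18\|V\|^2\le(1+\eta^{2s})\,\frac{L_k+L_l}2.
\]
\end{proposition}

\begin{proof}
For $s=1$, this follows from \eqref{eq:pair} and \eqref{eq:Zsup}. Let $s\ge2$. Lemma~\ref{lem:reverse} applies to $(u,s)$ and, by \eqref{eq:Zsup} and \eqref{eq:Vstable}, to $(V,s-1)$. When we add these bounds to Lemma~\ref{lem:transpose}, the energies cancel:
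\[
\Gamma(h^\circ)+4\Gamma(h[u,s])+3\Gamma(h[V,s-1])\ge2\|V\|^2-5\|u\|^2-14\eta^{2s}\|r\|^2.
\]
By concavity of $\Gamma$, the left side is at most $8\Gamma(2H)$. Therefore
\[
\Gamma(H)=\tfrac12\Gamma(2H)+\|H\|^2\ge\|H\|^2+\tfrac18\|V\|^2-\tfrac12\|u\|^2-\eta^{2s}\|r\|^2.
\]
Substitute this into $L(c+H)=\|r\|^2-\Gamma(H)$ and use \eqref{eq:pair}.
\end{proof}

\subsection{Aggregation over Pairs}

The three extra terms on the left of Proposition~\ref{prop:pair} pay for computing the weights without the hidden label.

\begin{theorem}\label{thm:main}
For $(s,\Delta)$-stable rules $f_1,\dots,f_K$ and every $y\in\{0,1\}^n$,
\[
\LOO(\mathrm{CMA})\le(1+\eta^{2s})\min_k\Big(\LOO(f_k)+\frac{2^{14}s\Delta}{\eta\,n}\log\frac1{\pi_k}\Big).
\]
\end{theorem}

\begin{proof}
Fix $y$, and let $\theta_k\propto\pi_ke^{-L_k(y)/\lambda}$. Write $\E$ for expectation over independent $k,l\sim\theta$. Fix $i$ and put
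\[
t:=y_i-\hat y_i,\qquad W_k:=\theta_k^{i,\hat y_i}/\theta_k,\qquad \rho:=y_i-F_i^{kl}=r_i-H_i,\qquad \bar\rho:=\E[W_kW_l\,\rho].
\]
Clipping cannot increase the error, so $|t|\le\min\{1,|\bar\rho|\}$.

The score of $f_k$ in $\theta^{i,\hat y_i}$ is $L_k(y)-t\,\partial_iL_k$. By \eqref{eq:pair}, $\log(W_k/W_l)=4tZ_i/\lambda$, which has absolute value at most $1/4$ by \eqref{eq:Zsup}. As $\E W_k=1$, we get $W_k\le\sqrt2$ and
\[
\chi:=\Var(W_k)=\tfrac12\E(W_k-W_l)^2\le16t^2\,\E Z_i^2/\lambda^2.
\]
Cauchy--Schwarz gives $t^2\le\bar\rho^{\,2}\le(1+\chi)^2\,\E\rho^2$. Since $(1+\chi)^{-2}\ge1-2\chi$,
\begin{equation}\label{eq:t}
t^2\le\E\rho^2+32\,t^4\,\E Z_i^2/\lambda^2.
\end{equation}

We next replace $t^4$ by $r_i^4$. For each pair, either $|t|\le2|r_i|$ or $|t|\le2(|t|-|r_i|)\le2|\bar\rho-r_i|$. In both cases, since $|t|\le1$ and $|Z_i|\le2\Delta$,
\[
t^4Z_i^2\le16r_i^4Z_i^2+16\Delta^2(\bar\rho-r_i)^2.
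\]
Let primes refer to an independent copy of the pair. Jensen's inequality, the bound $W_kW_l\le2$, and the identity $\Var(r_i)=\E u_i^2$ give
\[
\E(\bar\rho-r_i)^2\le2\,\E(r_i'-r_i-H_i')^2\le8\,\E u_i^2+4\,\E H_i^2.
\]
Insert these two bounds into \eqref{eq:t}. With $r_i^4Z_i^2=2^8\beta^2V_i^2$ and $\lambda=2^{10}\beta$, we obtain
\[
(y_i-\hat y_i)^2\le\E\big[(y_i-F_i^{kl})^2+\tfrac18V_i^2+\tfrac12u_i^2+H_i^2\big].
\]
The weights $\theta$ are the same for every $i$. Summing over $i$ and applying Proposition~\ref{prop:pair} gives $L(\hat y)\le(1+\eta^{2s})\sum_k\theta_kL_k$. Finally,
\begin{equation}\label{eq:gibbs}
\sum_k\theta_kL_k=-\lambda\log\sum_k\pi_ke^{-L_k/\lambda}-\lambda\,\mathrm{KL}(\theta\|\pi)\le\min_k\Big(L_k+\lambda\log\frac1{\pi_k}\Big).
\end{equation}
Dividing by $n$ proves the theorem.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $s\in\{1,2,\dots,\infty\}$, $K\ge2$ and $\alpha=\Delta\log K/n$. For any $K$ rules that are $(s,\Delta)$-stable and any $\eps\in(0,1]$, CMA can be tuned so that, on every sample,
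\[
\LOO(\mathrm{CMA})\le(1+\eps)\min_k\LOO(f_k)+2^{16}\Lambda_s(\eps)\,\alpha.
\]
It can also be tuned so that $\LOO(\mathrm{CMA})\le\min_k\LOO(f_k)+2^{17}\psi_s(\alpha)$ on every sample.
\end{corollary}

\begin{proof}
Run CMA at the order $p$ attaining $\Lambda_s(\eps)$, with uniform $\pi$ and $\eta=\frac12\eps^{1/(2p)}$. This gives the first bound. The second is trivial when $\psi_s(\alpha)=1$. Otherwise take $\eps=\psi_s(\alpha)=(p\alpha)^{2p/(2p+1)}$ for the minimizing $p$. Then $\Lambda_s(\eps)\alpha\le p\alpha\,\eps^{-1/(2p)}=\eps$, and $\LOO(f_k)\le1$.
\end{proof}

Choosing $p$ of logarithmic size, and using $e^x\ge1+x$ for the reverse bounds, shows that $\Lambda_\infty(\eps)\asymp\log(e/\eps)$ and $\psi_\infty(\alpha)\asymp\alpha\log(e/\alpha)$ for $\eps,\alpha\le1$.

\section{Matching Lower Bounds}\label{sec:lower}

Parity is a familiar obstruction to leave-one-out estimates \citep{kearns}. We use many parities of small amplitude. The order of stability determines how long they can be.

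\begin{lemma}\label{lem:parity}
Let $m,q,b$ be positive integers with $mqb\le n$. There are $2^m$ rules $f_\sigma$ and a distribution of $y$ such that every rule $f$ satisfies
\[
\E L(f)\ge\frac{mqb}4,\qquad\text{while}\qquad \E\min_\sigma L(f_\sigma)\le\frac{mqb}4-\frac{mb}{16}.
\]
The $f_\sigma$ are $(s,\Delta)$-stable if $b=1$, or if $q\ge1/(16\eps)$ and $b\le\Delta\Lambda_s(\eps)/15$ for some $\eps\in(0,1]$.
\end{lemma}

\begin{proof}
Form $m$ groups, each consisting of $q$ blocks of $b$ indices, with all blocks disjoint. Labels in the blocks are independent and uniform. All other labels are zero, and the $f_\sigma$ predict zero there. Any rule has expected loss at least $1/4$ at each index in a block.

Put $z_j=2y_j-1$ and $a=1/(2\sqrt q)$. For $\sigma\in\{\pm1\}^m$ and an index $i$ in a block $B$ of group $t$, let
\[
f_{\sigma,i}:=\frac12+\frac{a\sigma_t}2\prod_{j\in B\setminus\{i\}}z_j.
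\]
The loss at $i$ is $\frac14(1-a\sigma_t\chi_B)^2$, where $\chi_B=\prod_{j\in B}z_j$. Let $\Sigma_t$ be the sum of $\chi_B$ over the blocks of group $t$. It is a sum of $q$ independent signs, so $\E|\Sigma_t|\ge(\E\Sigma_t^2)^{3/2}/(\E\Sigma_t^4)^{1/2}\ge\sqrt{q/3}$. Hence
\[
\E\min_\sigma L(f_\sigma)=\frac{mb}4\big(q-2a\,\E|\Sigma_1|+a^2q\big)\le\frac{mb}4\Big(q-\frac14\Big).
\]

If $b=1$, the rules are constant. In general, for nonempty $J$, $[f_{\sigma,i}]_J$ equals $a2^{|J|-1}$ when $J\subseteq B\setminus\{i\}$ and vanishes otherwise. Under the stated conditions, $a\le2\sqrt\eps$, and $\sqrt\eps\,\Lambda_s(\eps)^p\le p^p\le e^pp!$ for every $p\le s$. Therefore
\begin{equation}\label{eq:paritystable}
\frac{N_{s,1/\Delta}(f_\sigma)}\Delta\le\frac a2\sum_{p=1}^s\frac{(2b/\Delta)^p}{(p-1)!}\le\sum_{p\ge1}p\Big(\frac{2e}{15}\Big)^p\le1,
\end{equation}
as required.
\end{proof}

\begin{theorem}\label{thm:lower}
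Let $s\in\{1,2,\dots,\infty\}$, $\Delta\ge1$, $K\ge2$ and $\alpha=\Delta\log K/n$.
\begin{enumerate}
\item[(a)] Suppose $0<\eps\le1/8$ and $n\ge\Delta\Lambda_s(\eps)\log K/\eps$. There are $K$ rules that are $(s,\Delta)$-stable such that every rule $f$ satisfies, on some sample,
\[
\LOO(f)\ge(1+\eps)\min_k\LOO(f_k)+2^{-11}\Lambda_s(\eps)\,\alpha.
\]
\item[(b)] For every $n$, with the supremum over $(s,\Delta)$-stable rules and the infimum over all rules,
\[
2^{-10}\psi_s(\alpha)\le\sup_{f_1,\dots,f_K}\ \inf_f\ \max_y\Big(\LOO(f)-\min_k\LOO(f_k)\Big)\le2^{17}\psi_s(\alpha).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:parity}, repeating rules if $2^m<K$. Note that $\lfloor\log_2K\rfloor\ge\frac12\log K$.

For (a), take $m=\lfloor\log_2K\rfloor$, $q=\lfloor1/(8\eps)\rfloor$ and $b=\max\{1,\lfloor\Delta\Lambda_s(\eps)/15\rfloor\}$. Then $mqb\le n$, the rules are stable, and
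\[
\E\Big[L(f)-(1+\eps)\min_\sigma L(f_\sigma)\Big]\ge\frac{mb}{16}-\frac{\eps mqb}4\ge\frac{mb}{32}\ge\frac{\Delta\Lambda_s(\eps)\log K}{1920}.
\]

For (b), the upper bound is Corollary~\ref{cor:upper}. Put $\eps=\psi_s(\alpha)$, so that $\eps\le\alpha\Lambda_s(\eps)$ by \eqref{eq:rates}. Take
\[
m=\min\{n,\lfloor\log_2K\rfloor\},\qquad b=\max\{1,\lfloor\eps n/(30m)\rfloor\},\qquad q=\lfloor n/(mb)\rfloor.
\]
If $b\ge2$, then $m<n$. It follows that $b\le\eps\Delta/(15\alpha)\le\Delta\Lambda_s(\eps)/15$ and $q\ge\lfloor30/\eps\rfloor$. The rules are thus stable in all cases, and the expected excess of $L$ is at least $mb/16\ge\eps n/960$.
\end{proof}

Both lower bounds average over $y$, so they also hold for the expected loss of a randomized rule. Taking $m=q=1$ and $b=n$ shows that, without stability, two algorithms force excess error $1/16$. At the other extreme, stability to all orders still leaves a factor $\log(e/\alpha)$ that is absent for fixed hypotheses \citep{hrw}.

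\section{Application to Nearest Neighbors and Logistic Regression}\label{sec:apps}

The following criterion holds for any label space.

\begin{lemma}\label{lem:criterion}
Let $A$ be a nonnegative matrix with row and column sums at most $\gamma$, where $\gamma\ge1$. If $[f_i]_J\le|J|!\prod_{j\in J}A_{ij}$ whenever $1\le|J|\le s$, then $f$ is $(s,4\gamma)$-stable.
\end{lemma}

\begin{proof}
At radius $\tau=1/(4\gamma)$, we have $\Inf_j^{s,\tau}(f_i)\le A_{ij}\sum_{p\ge1}p!\,(\tau\gamma)^{p-1}/(p-1)!\le2A_{ij}$.
\end{proof}

For example, let $f_i=\Phi(\sum_j\omega_{ij}y_j)$, where $\omega$ is the LOO nearest-neighbor averaging matrix of points in $\R^d$ with distinct pairwise distances. Its column sums are bounded by a constant $\gamma_d\ge1$, whatever the number of neighbors \citep[Corollary~6.1]{gyorfi}. Suppose that $\Phi:[0,1]\to[0,1]$ has continuous derivatives with $|\Phi^{(p)}|\le p!\,b^p$ for $1\le p\le s$, where $b\ge1$. A mixed difference on the cube is an average of the corresponding mixed derivative. Lemma~\ref{lem:criterion} therefore applies with $A=b\omega$, and $f$ is $(s,4b\gamma_d)$-stable. Here the order of stability is the smoothness of the link.

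\begin{lemma}\label{lem:logistic}
Let $n\ge2$, let $\phi_1,\dots,\phi_n$ be feature vectors of norm at most one in a Hilbert space, and let $\mu\in(0,1]$. With $\sigma(z)=1/(1+e^{-z})$, put $f_i=\sigma(\ip{w_i}{\phi_i})$, where $w_i$ minimizes
\[
\frac1{n-1}\sum_{j\ne i}\Big[\log\big(1+e^{\ip w{\phi_j}}\big)-y_j\ip w{\phi_j}\Big]+\frac\mu2\|w\|^2.
\]
Then $f$ is $(\infty,87\mu^{-2})$-stable.
\end{lemma}

\begin{proof}
Work in the span of the features. The minimizer solves $G(w)=v$, where
\[
G(w)=\mu w+\frac1{n-1}\sum_{j\ne i}\sigma(\ip w{\phi_j})\phi_j,\qquad v=\frac1{n-1}\sum_{j\ne i}y_j\phi_j.
\]
By strong convexity, $G$ is a bijection of the real span. Extend the pairing bilinearly to complex $w$. On the strip $|\operatorname{Im}z|\le1$, we have $|\sigma|\le1$ and $|1-\sigma|\le1$, and hence $|\sigma''|\le2$.

Fix a real $w_0$. Then $\|G'(w_0)^{-1}\|\le1/\mu$, and $\|G'(w)-G'(w_0)\|\le\mu/2$ on the complex ball $\|w-w_0\|\le\mu/4$. If $\|v-G(w_0)\|\le\mu^2/8$, the map $w\mapsto w-G'(w_0)^{-1}(G(w)-v)$ is a $\frac12$-contraction of this ball into itself. Thus the prediction, as a function of $v$, is holomorphic and bounded by one on the ball of radius $\mu^2/8$ about any real point.

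Cauchy's estimate on a polydisc with radii $\mu^2/(8p)$ bounds its derivative in any $p$ directions of norm at most one by $(8p/\mu^2)^p\le p!\,(8e/\mu^2)^p$. Apply Lemma~\ref{lem:criterion} with $A_{ii}=0$ and $A_{ij}=8e/(\mu^2(n-1))$ for $j\ne i$, and note that $32e\le87$.
\end{proof}

The fixed-sample guarantee transfers to prediction risk.

\begin{corollary}\label{cor:iid}
Let $(X_i,Y_i)_{i\le n}$ be i.i.d.\ with binary labels. Let $\hat f_1,\dots,\hat f_K$ be the outputs of measurable, permutation-invariant algorithms trained on the first $n-1$ observations. Suppose their LOO rules on $X_1,\dots,X_n$ are almost surely $(s,\Delta)$-stable. Then CMA defines a predictor $\hat f$, trained on the same $n-1$ observations, with
\[
\E\big(Y_n-\hat f(X_n)\big)^2\le\min_k\E\big(Y_n-\hat f_k(X_n)\big)^2+2^{17}\psi_s(\Delta\log K/n).
\]
\end{corollary}

\begin{proof}
Let $\hat f(x)$ be the output of CMA at index $n$ when $x_n=x$. The construction commutes with permutations of the sample. By exchangeability, each risk therefore equals the corresponding expected LOO error. Take expectations in Corollary~\ref{cor:upper}.
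\end{proof}

In particular, consider $K$ logistic regressions as in Lemma~\ref{lem:logistic}, with arbitrary kernels and penalties in $[\mu,1]$. They can be aggregated with leading constant one and remainder $O(\mu^{-2}\log K\log n/n)$ in squared loss, under any distribution and without holding out data.

\section{Application to Density Estimation with Log Loss}\label{sec:log}

Now let $(\cY,\nu)$ be any probability space, and take all functions to be measurable. A \emph{density rule} is a positive field $P$ with $\int P_i(y^{i\to z})\,\nu(dz)=1$ for all $i$ and $y$. Thus $P_i(y)$ is the density assigned to $y_i$ after seeing the other labels. Put $L(P)=-\sum_i\log P_i$ and $\LOO(P)=L(P)/n$. This setting includes multiclass and real-valued responses.

Let $P_1,\dots,P_K$ be density rules such that each field $\log P_k$ is $(s,\Delta)$-stable and $\|\log P_k\|_\infty\le M$, where $M\ge1$. In this section, $C$ denotes constants that depend only on $M$. By \eqref{eq:algebra} and the exponential series, $N_{s,1/\Delta}(P_k)\le e^{M+1}\Delta$. In the upper-bound proofs we replace $\Delta$ by $e^{M+1}\Delta$, so that $P_k$ and $\log P_k$ are both stable.

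Let $s$ be finite, $\eta\in(0,1/2]$ and $\beta=16s\Delta/\eta$. For a pair $(P,P')=(P_k,P_l)$, define
\[
c:=\frac{P+P'}2,\qquad u:=\frac{\log P'-\log P}{2M},\qquad U_{ij}:=\int D_j^zu_i\,\nu(dz),\qquad V_j:=\frac1\beta\sum_iU_{ij}.
\]
Let $E_j$ average over $y_j$ with density $c_j$. Put $\delta_jg=g-E_jg$, $\cG=\sum_j\delta_j$ and $\cE(g)=\beta^{-1}\sum_j\|\delta_jg\|^2$. Call a field $h$ \emph{admissible} if $\|h\|_\infty\le1$ and $E_jh_j=0$ for all $j$. In this section, $\Gamma(h):=\sum_j(2h_j-h_j^2)$.

The bounds \eqref{eq:delta} still hold. Indeed, apply the Leibniz rule to $\delta_jg=\int D_j^zg\;c_j(y^{j\to z})\,\nu(dz)$, and note that an undifferenced density integrates to one. So Lemma~\ref{lem:gen} holds. Beyond that lemma, the proof of Lemma~\ref{lem:reverse} used only linearity, $\delta_j=r_j\partial_j$, $|r_j|\le1$ and $|\partial_jg|\le[g]_{\{j\}}$. It therefore applies with $r_j:=1$ and $\partial_j:=\delta_j$. The resulting field $h[g,m]$ is admissible because $E_j\delta_j=0$.

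\begin{lemma}\label{lem:logpair}
There is an admissible $h$ with $\|V\|^2\le C\big(\|u\|^2+n\eta^{2s}+\Gamma(h)\big)$.
\end{lemma}

\begin{proof}
We have $\|V\|_\infty\le\Delta/\beta\le\eta$, so $h=0$ works for $s=1$. Let $s\ge2$. Write $X\preceq Y$ if $X\le Y+C\,\Gamma(h)$ for some admissible $h$. The admissible fields form a convex set containing zero, and $\Gamma$ is concave with $\Gamma(0)=0$. Such relations can therefore be added, chained and multiplied by positive constants. The constant in front of $\Gamma$ can be increased by rescaling $h$.

Lemma~\ref{lem:grad} with $Q=\sum_iu_i$ gives $N_{s-1,1/(2\Delta)}(V)\le5\Delta^2/\beta\le\eta\Delta$. Hence Lemma~\ref{lem:reverse} yields
\begin{equation}\label{eq:logreverse}
\cE(g)\preceq2\|g\|^2+4n\eta^{2s}\qquad\text{for }g\in\{u,V\}.
\end{equation}
Suppose $\|\phi\|_\infty\le C$ and $\kappa>0$ is a constant. Taking $h_j$ to be a small constant multiple of $\delta_j\phi_j$ gives
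\begin{equation}\label{eq:center}
\sum_j\delta_j\phi_j\preceq\kappa\sum_j(\delta_j\phi_j)^2.
\end{equation}
If also $\phi\ge0$, then $(\delta_j\phi_j)^2\le C(\phi_j+E_j\phi_j)$. Applying \eqref{eq:center} to $-\phi$ with $\kappa=1/(3C)$ gives
\begin{equation}\label{eq:transfer}
\sum_jE_j\phi_j\preceq2\sum_j\phi_j.
\end{equation}

Let $\omega_{ij}:=(\int(D_j^zu_i)^2\,\nu(dz))^{1/2}\ge|U_{ij}|$, and put
\[
\cU:=\sum_iE_i\Big(u_i^2+\frac1\beta\sum_j\omega_{ij}^2\Big),\qquad
\cV:=\frac1\beta\sum_i\big(\|\delta_iV\|^2+E_i\|\delta_iV\|^2\big).
\]
Each of $u_i^2$, $\beta^{-1}\sum_j\omega_{ij}^2$, $\beta^{-1}\|\delta_iu\|^2$ and $\beta^{-1}\|\delta_iV\|^2$ is at most one. Since $c_j\ge e^{-M}$, we also have $\sum_i\omega_{ij}^2\le2\|\delta_ju\|^2+2e^ME_j\|\delta_ju\|^2$. Using \eqref{eq:transfer} twice for $\cU$ and once for $\cV$, and then \eqref{eq:logreverse}, we obtain
\begin{equation}\label{eq:UV}
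\cU\preceq C(\|u\|^2+n\eta^{2s}),\qquad \cV\preceq6\|V\|^2+12n\eta^{2s}.
\end{equation}

Next, set $A_{ii}=1$ and $A_{ij}=[\log P_i]_{\{j\}}+[\log P'_i]_{\{j\}}$ for $j\ne i$. The matrix $A$ has entries at most $4M$, and row and column sums at most $3\Delta$. We claim that
\begin{equation}\label{eq:cancel}
|E_iU_{ij}|\le CA_{ij}\,E_i(|u_i|+\omega_{ij}).
\end{equation}
This is immediate for $j=i$. For $j\ne i$, fix $z$, and put $a=D_j^z\log P_i$, $a'=D_j^z\log P_i'$ and $\varphi(x)=e^{-x}-1+x$. Integrating in $y_i$ against $\nu$, we have $\int P_ie^{-a}=1$. Thus $\int P_ia=\int P_i\varphi(a)$, and likewise for $P'$. Consequently,
\begin{align*}
2M\,E_iD_j^zu_i={}&\int(c_i-P_i')a'-\int(c_i-P_i)a\\
&+\int(P_i'-P_i)\varphi(a')+\int P_i\big(\varphi(a')-\varphi(a)\big).
\end{align*}
Here $|P_i'-P_i|\le C|u_i|$. The quantities $|a|$, $|a'|$ and $\varphi(a')$ are at most $CA_{ij}$, and $|\varphi(a')-\varphi(a)|\le CA_{ij}|D_j^zu_i|$. All densities lie in $[e^{-M},e^M]$, so the display is at most $CA_{ij}E_i(|u_i|+|D_j^zu_i|)$ in absolute value. Integration over $z$ proves \eqref{eq:cancel}.

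Finally, let $\phi_i:=\beta^{-1}\sum_jU_{ij}V_j$. Then $\sum_i\phi_i=\|V\|^2$, $\|\phi\|\le\|V\|$ and $\|\phi\|_\infty\le1$. Decompose
\[
E_i(U_{ij}V_j)=E_i(U_{ij}\,\delta_iV_j)-(\delta_iV_j)\,E_iU_{ij}+V_j\,E_iU_{ij}.
\]
Sum the absolute values over $i,j$ and divide by $\beta$. By Cauchy--Schwarz, each of the first two terms contributes at most $\sqrt{\cU\cV}$. By \eqref{eq:cancel}, the third contributes at most $C\|V\|\sqrt\cU$, because $A$ has operator norm at most $3\Delta$ and squared column norms at most $12M\Delta$. Thus
\[
\Xi:=\sum_i|E_i\phi_i|\le C\sqrt\cU\,\big(\|V\|+\sqrt\cV\big).
\]
Now \eqref{eq:center} with $\kappa=1/4$ gives $\|V\|^2\preceq\frac12\|V\|^2+\frac32\Xi$. By \eqref{eq:UV},
\[
\|V\|^2\preceq3\Xi\le\tfrac1{14}(\|V\|^2+\cV)+C\cU\preceq\tfrac12\|V\|^2+C(\|u\|^2+n\eta^{2s}).
\]
Rearranging proves the lemma.
\end{proof}

\begin{theorem}\label{thm:log}
Let $s\in\{1,2,\dots,\infty\}$, $K\ge2$ and $M\ge1$. Suppose each $\log P_k$ is $(s,\Delta)$-stable and bounded in absolute value by $M$. There is a density rule $\hat P$ such that, for every $y\in\cY^n$,
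\[
\LOO(\hat P)\le\min_k\LOO(P_k)+C\,\psi_s(\Delta\log K/n),
\]
where $C$ depends only on $M$. For $\Delta\ge3$, this order cannot be improved, even with $\cY=\{0,1\}$ and $M=1$.
\end{theorem}

\begin{proof}
First let $s$ be finite. For each pair, take $h$ from Lemma~\ref{lem:logpair}, and put $H=h/4$ and $F_i^{kl}=c_i(1+H_i)$. This is a density rule because $h$ is admissible. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
L(c)-L(F^{kl})\ge\tfrac18\Gamma(h)+\|H\|^2.
\]
With $L_k=L(P_k)$, we also have $\frac12(L_k+L_l)-L(c)=\sum_i\log\cosh(Mu_i)\ge\frac13\|u\|^2$. Hence, for some $c_0=c_0(M)>0$,
\begin{equation}\label{eq:logslack}
L(F^{kl})+c_0\big(\|u\|^2+\|H\|^2+\|V\|^2\big)\le\tfrac12(L_k+L_l)+n\eta^{2s}.
\end{equation}

For a temperature $\lambda\ge8M\beta$, define
\[
\theta_k^i\propto\pi_k\exp\Big(-\frac1\lambda\int L_k(y^{i\to z})\,\nu(dz)\Big),\qquad \hat P_i:=\sum_{k,l}\theta_k^i\theta_l^iF_i^{kl}.
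\]
The weights do not depend on $y_i$, so $\hat P$ is a density rule. Define $\theta$ and $\E$ as in the proof of Theorem~\ref{thm:main}, and put $W_k=\theta_k^i/\theta_k$. Now $\log(W_k/W_l)=2M\beta V_i/\lambda$. As before, $W_k\le\sqrt2$, and
\[
\Var(W_kW_l)=(1+\Var W_k)^2-1\le C(\beta/\lambda)^2\,\E V_i^2.
\]
Moreover, $|\log F_i^{kl}-\log P_{k,i}|\le C(|u_i|+|H_i|)$ and $\Var(\log P_{k,i})=2M^2\,\E u_i^2$. So $\Var(\log F_i^{kl})\le C\,\E(u_i^2+H_i^2)$. By Jensen's inequality and Cauchy--Schwarz,
\[
-\log\hat P_i\le\E\big[-W_kW_l\log F_i^{kl}\big]\le\E\big[-\log F_i^{kl}\big]+\frac{C\beta}\lambda\,\E\big(V_i^2+u_i^2+H_i^2\big).
\]
Take $\lambda$ to be a sufficiently large multiple of $\beta$, depending only on $M$. Sum over $i$ and apply \eqref{eq:logslack} and \eqref{eq:gibbs} with uniform $\pi$. This gives
\[
\LOO(\hat P)\le\min_k\LOO(P_k)+Cs\alpha/\eta+\eta^{2s},\qquad \alpha=\Delta\log K/n.
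\]
For general $s$ with $\psi_s(\alpha)<1$, use this bound at the order $p$ attaining $\psi_s(\alpha)$, with $\eta=\frac12(p\alpha)^{1/(2p+1)}$. If $\psi_s(\alpha)=1$, the rule $P_1$ has excess at most $2M$.

For the lower bound, let $\nu$ be uniform on $\{0,1\}$ and make all labels independent and uniform. Use the blocks from Theorem~\ref{thm:lower}(b), with $\Delta/3$ in place of $\Delta$. Put $P_{\sigma,i}=1+a\sigma_t\chi_B$ on the blocks and $P_{\sigma,i}=1$ elsewhere. Since $a\le1/2$, we have $|\log P_{\sigma,i}|\le1$. For nonempty $J\subseteq B$, we have $[\log P_{\sigma,i}]_J=2^{|J|}\operatorname{artanh}a\le3a2^{|J|-1}$, and all other mixed differences vanish. The count in \eqref{eq:paritystable} then shows that $\log P_\sigma$ is $(s,\Delta)$-stable; for $b=1$ this is immediate.

Every density rule has $\E L\ge0$ by Jensen's inequality. On the other hand,
\[
\E\min_\sigma L(P_\sigma)\le-mb\big(a\sqrt{q/3}-a^2q\big)\le-\frac{mb}{32},
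\]
and $mb\ge n\psi_s(\alpha/3)/60\ge n\psi_s(\alpha)/180$.
\end{proof}

As an example, let $P_i=\zeta+\frac{1-\zeta}{n-1}\sum_{j\ne i}\mathsf k(y_i,y_j)$ be a kernel density estimate with floor $\zeta\in(0,1)$, where each $\mathsf k(\cdot,z)$ is a density bounded by $\kappa\ge1$. Put $M=\max\{1,\log(\kappa/\zeta)\}$. Differentiating the logarithm shows that Lemma~\ref{lem:criterion} applies to $\log P$ at all orders, with $A_{ij}=\kappa/(\zeta(n-1))$ for $j\ne i$ and $A_{ii}=2M$. For fixed $\kappa$ and $\zeta$, any $K$ such estimates can therefore be aggregated with remainder $O(\log K\log n/n)$ on every sequence.

\section{Conclusion}

When the comparators learn from the sample, the optimal trade-off between the leading constant and the remainder of a LOO oracle inequality is set by their order of stability. Corrected midpoints attain this trade-off, and parities of small amplitude show that it cannot be improved.

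Three questions are not settled here. Our squared-loss theorem concerns binary labels, and we do not know whether it extends to point prediction of real labels. The procedure uses one known stability constant for all algorithms, whereas one might hope to pay only for that of the best. Finally, the lower bounds concern the fixed-sample criterion, so the i.i.d.\ bound of Corollary~\ref{cor:iid} may be improvable.

\end{document}
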